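# The Minimax Cost of Hubs and In-Degree in Causal Network Discovery from Interventional Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Li (2026) estimate a confounded latent linear directed acyclic graph (DAG) on $p$ genes from Poisson counts, with $n$ cells per single-gene intervention. Their error bound grows at least quadratically in a bound $R$ on the total outgoing weight of a gene, so it is weak for networks with hubs. We study how far this dependence can be reduced.

Suppose that size factors are known and bounded, latent means are bounded, and interventions have strength at least $\Delta\in(0,1]$. Each gene has at most $d$ parents, whose absolute weights sum to at most a fixed $\rho>1$. Latent variances are at most a fixed $V>1$ times a lower bound on the eigenvalues of the error covariance. Put $\psi=\Delta^{-1}\sqrt{\log p/n}$.

With unrestricted hubs and $p\gtrsim V^{3d}$, the minimax entrywise error has order $\min\{1,V^d\psi\}$. For minimum edge strength $a_{\min}\lesssim1/d$ and $p\gtrsim dV^d$, exact graph recovery takes $n\asymp V^d\log p/(a_{\min}\Delta)^2$ cells per intervention, and a polynomial-time algorithm attains this. When $R$ is finite, the optimal estimation factor is $\min\{V^d,\sqrt R\}$, provided $p$, $n$ and the control sample are sufficiently large. The lower bounds embed a feedback communication scheme in a sparse DAG.

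## 1 Introduction

A perturbation experiment measures total effects, whereas a regulatory network consists of direct effects. In a linear causal model, one passes from the former to the latter by a matrix inversion. The number of cells an experiment needs depends on how much this inversion magnifies sampling error.

For Perturb-seq counts with latent confounding, Zhang and Li (2026) identify the coefficient matrix $A$ from latent mean contrasts. Their estimator, PLNi, has an entrywise error bound of order

$$R\,(R+1+R_{\rm anc})\,\psi,\qquad \psi=\frac1\Delta\sqrt{\frac{\log p}{n}}. \tag{1}$$

Here $R$ bounds the absolute row and column sums of $I-A$, and $R_{\rm anc}$ is the largest total absolute weight entering a gene and its ancestors. Their sufficient edge strength for graph recovery has the same order.

Both quantities can be large in a sparse network, because a gene with few regulators may have thousands of targets. One might hope that bounded in-degree and bounded variances would replace them by a polynomial in the in-degree $d$. We show that both quantities can be removed, but that the price is exponential in $d$.

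**Our contribution.** We work in the class of Section 2, with known size factors, bounded latent means, incoming weight sums at most $\rho>1$, and variance ratio at most $V$.

Structurally, we show that inverting total effects over $s$ candidate parents magnifies errors by at most a constant times $V^{s/2}$. For $s\le2d$, we construct networks of in-degree $d$ that attain this bound.

Statistically, we obtain the matching bounds in Table 1. Estimation and graph recovery have different exponents. In particular, with in-degree of order $\log p$ and minimum edge strength of order $1/\log p$, recovery can require more cells per intervention than there are genes.

Computationally, we attain the graph recovery rate by thresholded back-substitution. We also show that the factor $R^2$ in (1) is real for PLNi with its theoretical tuning, even on a star where the optimal factor is constant.

**Table 1.** Optimal replacements for the factor $R(R+1+R_{\rm anc})$. Estimation errors are also capped by a constant.

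| Task | Optimal factor | Conditions for matching bounds |
|---|---|---|
| Estimation, unrestricted hubs | $V^d$ | $p\gtrsim V^{3d}$ |
| Estimation, finite $R$ | $\Lambda=\min\{V^d,\sqrt R\}$ | $p\gtrsim\Lambda^3$, $d^2R^2\psi$ small, at least $Rn$ controls |
| Graph recovery, unrestricted hubs | $V^{d/2}$ | $p\gtrsim dV^d$, $da_{\min}$ small |

**Related Work.** Hyttinen et al. (2012) recover direct effects from linear equations in experimental effects. Hütter and Rigollet (2019) obtain nearly minimax Frobenius rates for sparse interventional models. They assume independent errors and $\|A\|_2<1$, which excludes strong hubs. Bello and Honorio (2018) recover the transitive reduction with logarithmically many samples per single-node query, and use multi-node interventions for the remaining edges. Our lower bound measures the cost of those remaining edges under single-node mean shifts. Li (2026) shows how a bound on incoming weights restores the testability of an edge under confounding.

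For observational DAGs with equal error variances, Gao et al. (2022) find sample complexity $d\log(p/d)$ under a bounded condition number. The closest treatment of hubs is by Daskalakis et al. (2025), who replace the condition number by the largest sum of squared outgoing weights. Their lower bound is stated without a variance restriction. Our $\sqrt R$ term is an interventional counterpart of their parameter. To our knowledge, its saturation at an exponential in $d$, and the exact base of that exponential, are new.

The recursion in our construction comes from feedback coding (Schalkwijk and Kailath, 1966) and stabilization over a Gaussian channel (Elia, 2004; Braslavsky et al., 2007). Averaging redundant noisy components goes back to von Neumann (1956), and our wiring is a generalized de Bruijn graph (Imase and Itoh, 1981). The estimators use the residual of Cai et al. (2011) and Zhang and Li (2026), with a second stage in the spirit of debiasing (Zhang and Zhang, 2014). The testing argument is the standard mixture method (Tsybakov, 2009).

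**Organization.** Section 2 gives the model, and Section 3 studies the stability of the inversion. Section 4 defines the procedures, and Section 5 states the minimax results. Section 6 discusses their scope. All proofs are in the Supplementary Materials below.

## 2 Statistical Model for Interventional Counts with Hubs

Write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix. Write $\|\cdot\|_{L_1}$ and $\|\cdot\|_{L_\infty}$ for its largest absolute column sum and row sum. The graph $\mathcal G(A)$ has an edge $k\to j$ when $A_{jk}\ne0$.

We use the model of Zhang and Li (2026), with $p\ge2$. A cell in environment $m\in\{0,\dots,p\}$ has latent expression

$$Z^{(m)}=A^{(m)}Z^{(m)}+\eta^{(m)}+\varepsilon^{(m)},\qquad \varepsilon^{(m)}\sim\mathcal N(0,\Sigma_e^{(m)}).$$

Given $Z^{(m)}$, its counts are independent, with $X_j\sim\operatorname{Poisson}(S_j\exp Z_j^{(m)})$. The size factors $S_j$ are known and may vary between cells. Cells are independent. There are $n_m=n$ cells for each $m\ge1$, and $n_0\ge n$ control cells.

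The matrix $A=A^{(0)}$ is acyclic. Environment $m\ge1$ may change row $m$ of $A$ without adding parents, entry $m$ of the intercept, and the error covariance. Error covariances need not be diagonal. With $B=(I-A)^{-1}$ and $\mu^{(m)}=\mathbb EZ^{(m)}$, there are therefore scalars $\gamma_m$ such that

$$\mu^{(m)}-\mu^{(0)}=\gamma_mBe_m. \tag{2}$$

Fix $V>1$, $\rho>1$, $c_e>0$ and $M\ge\sqrt V$. Throughout, $c$ and $C$ denote positive constants that depend only on these four numbers and may change between occurrences. Let $d\ge1$, $R\in[2,\infty]$ and $\Delta\in(0,1]$.

**Assumption 2.1 (Network).** The matrix $A$ belongs to the set $\mathcal A(d,R)$ of acyclic matrices with at most $d$ nonzero entries per row, $\|A\|_{L_\infty}\le\rho$, and $\|I-A\|_{L_1}\le R$.

**Assumption 2.2 (Noise, Moments and Intervention Strength).** We have $\lambda_{\min}(\Sigma_e^{(0)})\ge c_e$ and $|\gamma_m|\ge\Delta$ for $m\ge1$. For all genes, cells and environments,

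$$\operatorname{Var}(Z_j^{(m)})\le Vc_e,\qquad |\mu_j^{(m)}|\le M,\qquad M^{-1}\le S_j\le M.$$

Let $\Theta(d,R)$ be the resulting class of models. Taking $R=\infty$ leaves hubs unrestricted. Assumption 2.2 implies the bounded moments and noise nondegeneracy required by Zhang and Li. Since $\operatorname{Var}(Z_j^{(0)})\ge c_e\|B_{j\cdot}\|_2^2$, it also gives

$$\max_j\|B_{j\cdot}\|_2^2\le V. \tag{3}$$

## 3 Stability of the DAG Under Bounded Variances

Two candidate equations for one gene differ by a sparse vector $v$. By (2), the mean contrasts distinguish them through $v^\top B$. The following lemma limits how small this vector can be. Put $\kappa=\sqrt{V-1}/(\sqrt V-1)\ge1$.

**Lemma 3.1 (Error Propagation).** *Let $L$ be unit lower triangular with squared Euclidean row norms at most $V$. Fix a vector $v$, an index $k$ and $\lambda\ge0$. Suppose that exactly $q$ indices $l>k$ have $v_l\neq0$, and that each satisfies $|(v^\top L)_l|\le\lambda$. Then*

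$$\lambda+\Big|\sum_{l>k}v_lL_{lk}\Big|\le\kappa V^{q/2}\lambda.$$

*In particular, $\|v\|_\infty\le\kappa V^{s/2}\|v^\top L\|_\infty$ whenever $v$ has at most $s$ nonzero entries.*

The lemma does not use sparsity of $L^{-1}$ or any bound on its entries. The next theorem shows that these restrictions cannot improve it, even when $\rho$ is close to one.

**Theorem 3.2 (Extremal Networks).** *There is a constant $d_0$ with the following property. For all integers $d\ge d_0$, $1\le s\le2d$ and $N\ge d$, there are an acyclic matrix $A$ on at most $CsN$ nodes and a vector $v\ge0$ such that:*

*(a) all in-degrees are at most $d$, $\|A\|_{L_\infty}\le\rho$, $\|A\|_{L_1}\le N/2$, and all nonzero weights have magnitude at least $1/(2d)$;*

*(b) $\max_j\|B_{j\cdot}\|_2^2\le V-1/d$;*

*(c) $v$ has exactly $s$ nonzero entries, one of which equals $1$, and*

$$\|v\|_1\le C,\qquad \|v^\top B\|_2\le C\big(V^{-s/2}+N^{-1/2}\big).$$

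The network has $s$ hubs separated by layers of $N$ relay genes. The relays carry a signal in their average and amplify it by nearly $\sqrt V$ between consecutive hubs. Each hub reads the signal and represses the next layer, which keeps every variance below $V$. Keeping an amplified signal bounded forces a geometrically weighted sum of the hubs to be almost zero. The coefficients of that sum form $v$.

## 4 Sparse Estimation and Recovery by Back-Substitution

We first estimate $B$. For gene $j$ in environment $m$, put $U_1=X_j/S_j$ and $U_2=X_j(X_j-1)/S_j^2$. Their means are

$$\nu_q=\exp\{q\mu_j^{(m)}+q^2\operatorname{Var}(Z_j^{(m)})/2\},\qquad q=1,2.$$

Let $\omega_m=\sqrt{\log p/n_m}$, and let $\widehat\nu_q$ be the sample average of $\min\{U_q,1/\omega_m\}$. Set

$$\widehat\mu_j^{(m)}=2\log\widehat\nu_1-\tfrac12\log\widehat\nu_2,\qquad
\widehat B_{jm}=\frac{\widehat\mu_j^{(m)}-\widehat\mu_j^{(0)}}{\widehat\mu_m^{(m)}-\widehat\mu_m^{(0)}}.$$

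If any expression is undefined, set $\widehat B=I$. Apart from the truncation, this is the moment estimator of Zhang and Li.

For a $p\times p$ matrix $T$, define

$$\widehat A(T)\in\arg\min_{A'\in\mathcal A(d,R)}\big\|\{(I-A')\widehat B-I\}T\big\|_{\max}. \tag{4}$$

The *one-stage estimator* is $\widehat A(I)$. The *two-stage estimator* splits every environment in half. It computes the one-stage estimate $\widehat A_1$ from the first half, and then $\widehat A(I-\widehat A_1)$ from the second half.

Program (4) involves a search over supports. For graph recovery no such search is needed.

> **Algorithm 1: Thresholded back-substitution**
>
> **Input:** $\widehat B$, a tolerance $\tau$, and an edge strength $a_{\min}$.
>
> 1. **Shrinkage.** Set $\widetilde B_{jj}=1$ and $\widetilde B_{jk}=\operatorname{sign}(\widehat B_{jk})(|\widehat B_{jk}|-\tau)_+$ for $j\ne k$.
> 2. **Ordering.** Order the genes so that $\widetilde B$ is lower triangular. If this is impossible, return the empty graph.
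> 3. **Parent selection.** For each $j$, start from $y=\widetilde B_{j\cdot}-e_j^\top$. For $k=p,\dots,1$, if $|y_k|\ge a_{\min}/2$, record $k\to j$ and replace $y$ by $y-y_k\widetilde B_{k\cdot}$.
>
> **Output:** The graph of recorded edges.

## 5 Minimax Properties

Let $E=\widehat B-B$, and recall $\psi$ from (1).

**Lemma 5.1 (Total Effects).** *Suppose $\psi\le c$, and let $T$ be a fixed $p\times p$ matrix. There is a constant $C_0$ such that, with probability at least $1-p^{-3}$,*

$$\|E\|_{\max}\le C_0\psi,\qquad
\|ET\|_{\max}\le C\psi\Big\{\max_k\|Te_k\|_2+\|T\|_{L_1}\big(\psi+\sqrt{n/n_0}\big)\Big\}.$$

The first bound parallels Lemma 5.1 of Zhang and Li. The second uses independence between environments.

**Theorem 5.2 (Estimation).** *Let $\Lambda=\min\{V^d,\sqrt R\}$.*

*(i) In every model of $\Theta(d,R)$, with probability at least $1-p^{-2}$, the one-stage estimator satisfies*

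$$\|\widehat A-A\|_{\max}\le C\min\{1,\;V^d\psi,\;R\psi\}.$$

*(ii) Suppose $n_0\ge Rn$ and $d^2R^2\psi\le c$. In every model of $\Theta(d,R)$, with probability at least $1-p^{-2}$, the two-stage estimator satisfies*

$$\|\widehat A-A\|_{\max}\le C\sqrt R\,\psi.$$

*(iii) Suppose $p\ge C\Lambda^3$. For every estimator, there is a model in $\Theta(d,R)$ in which, with probability at least $1/3$,*

$$\|\widehat A-A\|_{\max}\ge c\min\{1,\Lambda\psi\}.$$

Thus $R_{\rm anc}$ is unnecessary on this class. For $R\ge V^{2d}$ and $p\ge CV^{3d}$, parts (i) and (iii) match at every sample size. Some exponential condition on $p$ is unavoidable, because (i) can always be applied with $R=1+\rho p$.

For graph recovery, let $\Theta_{a_{\min}}(d)$ consist of the models in $\Theta(d,\infty)$ whose nonzero coefficients have magnitude at least $a_{\min}\in(0,\rho]$. Put

$$n^*=\frac{V^d\log p}{a_{\min}^2\Delta^2}.$$

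**Theorem 5.3 (Graph Recovery).**

*(i) Suppose $n\ge Cn^*$. In every model of $\Theta_{a_{\min}}(d)$, with probability at least $1-p^{-2}$, Algorithm 1 with $\tau=C_0\psi$ returns $\mathcal G(A)$ in $O(dp^2)$ arithmetic operations.*

*(ii) Suppose $a_{\min}\le c/d$, $p\ge CdV^d$ and $n\le cn^*$. Every graph estimator fails with probability at least $1/3$ in some model of $\Theta_{a_{\min}}(d)$.*

The restriction on $a_{\min}$ loses only a constant, since a gene with $d$ parents forces $a_{\min}\le\rho/d$. For large $p$, take the largest $d$ allowed in (ii) and $a_{\min}=c/d$. Then $d\asymp\log p$ and $V^d\asymp p/\log p$, so the necessary and sufficient sample size is

$$n\asymp p\,(\log p)^2/\Delta^2$$

cells per intervention.

**Remark 5.1.** Both lower bounds hold for any number of controls. They remain valid if the latent expressions, the intervention strengths and a topological order are revealed. The hard models use pure mean shifts and a single error covariance for all environments. That covariance differs from a multiple of the identity by a matrix of rank at most two and spectral norm $O(\psi)$.

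Finally, the improvement over (1) cannot come from a better analysis of PLNi with the same tuning. PLNi minimizes $\sum_{j,k}|A'_{jk}|$ over acyclic $A'$ satisfying $\|(I-A')\widehat B-I\|_{\max}\le\lambda_s$.

**Proposition 5.4 (PLNi on a Star).** *Let $p=2K+1$, and let the only edges lead from gene 1 to every other gene, with weight 2. For any $\widehat B$ and any $\lambda_s\ge6\|\widehat B-B\|_{\max}$, every PLNi solution has entrywise error at least $\min\{1/2,K\lambda_s/4\}$.*

Here $R=2p-1$, and the theoretical tuning of Zhang and Li is $\lambda_s\asymp R\psi$. On the event in the proposition, the error is therefore at least of order $\min\{1,R^2\psi\}$. With independent errors of variance $c_e$, the star has $d=1$, $\rho=2$ and $V=5$, so Theorem 5.2(i) gives error $O(\psi)$.

## 6 Discussion

Bounded variances limit the statistical cost of hubs, and the limit is exponential in the in-degree. At fixed accuracy, uniform estimation carries a factor $V^{2d}$ in the sample size, because two competing equations can involve $2d$ genes. Graph recovery carries only $V^d$, because a minimum edge strength confines error propagation to the $d$ true parents.

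These are worst-case statements. The hard models use amplification, repression and weak confounding, and we do not claim that they are typical of biological networks. Two questions remain open. One is whether the $\sqrt R$ rate holds at sample sizes below the range of Theorem 5.2(ii). The other is whether the estimation rate is attainable in time polynomial in both $p$ and $d$.

## Supplementary Materials

### A.1 Proof of Lemma 3.1

List the $q$ indices as $l_1>\dots>l_q$. Let $z_0=0$. Let $z_i$ be the vector $\sum_{t\le i}v_{l_t}L_{l_t\cdot}$ with all coordinates of index at least $l_i$ set to zero.

Let $x$ be coordinate $l_i$ of $z_{i-1}$. Then $(v^\top L)_{l_i}=v_{l_i}+x$, so $|v_{l_i}|\le|x|+\lambda$. The off-diagonal part of each row of $L$ has norm at most $\sqrt{V-1}$. The triangle and Cauchy–Schwarz inequalities give

$$\|z_i\|_2\le\sqrt{\|z_{i-1}\|_2^2-x^2}+\sqrt{V-1}\,(|x|+\lambda)\le\sqrt V\,\|z_{i-1}\|_2+\sqrt{V-1}\,\lambda.$$

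Hence $\|z_q\|_2\le\kappa(V^{q/2}-1)\lambda$. Coordinate $k$ of $z_q$ is $\sum_{l>k}v_lL_{lk}$, and $\kappa\ge1$, which proves the first claim. The second follows from $v_k=(v^\top L)_k-\sum_{l>k}v_lL_{lk}$. ∎

### A.2 Proof of Theorem 3.2

**Construction.** Let $f=d-1$, and take $d_0$ large enough that $f\ge2\rho^2$. Index coordinates by $\mathbb Z/N\mathbb Z$, and define

$$(Py)_i=\frac1f\sum_{a=0}^{f-1}y_{fi+a}.$$

The $f$ indices in each row are distinct because $f\le N$. Over all rows, $fi+a$ runs through $0,\dots,fN-1$ and hits every residue $f$ times. Thus $P$ is doubly stochastic.

Let $h\ge2$ be the least integer with $\rho^{h-1}\ge2\sqrt V$. For a number $g>1$ with $g^2\in[(1+V)/2,V]$, to be chosen below, put

$$r=(2g)^{1/(h-1)}\in(1,\rho],\qquad b=(1-g^{-2})/\rho\in[c,1).$$

The nodes are hubs $H_1,\dots,H_s$ and relay layers $Y_1,\dots,Y_{sh}\in\mathbb R^N$. Set $Y_0=0$. For $t=1,\dots,s$ and $l=(t-1)h$, define

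$$\begin{aligned}
H_t&=\rho\,(PY_l)_0+\varepsilon_t,\\
Y_{l+1}&=\tfrac12(PY_l-bH_t\mathbf 1)+\xi_{l+1},\\
Y_{l+i}&=rPY_{l+i-1}+\xi_{l+i},\qquad 2\le i\le h.
\end{aligned}$$

All error coordinates are independent standard normals. The variance of node $j$ is then $\|B_{j\cdot}\|_2^2$.

The graph is acyclic and has $s(1+hN)$ nodes. In-degrees are at most $f+1=d$, and absolute row sums are at most $\max\{\rho,(1+b)/2,r\}=\rho$. Absolute column sums are $Nb/2$ for hubs and at most $\max\{r,\frac12+\rho/f\}\le N/2$ for relays. The weight magnitudes are $\rho/f$, $1/(2f)$, $r/f$ and $b/2$. This proves (a) for large $d_0$.

Below, $O_\xi(a)$ denotes a linear combination of the relay errors alone whose standard deviation is at most $Ca$. Such terms are independent of the hub errors. Constants are uniform in $g,d,s,N$ and all indices.

**Step 1: local averages track the layer average.** Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$, which commutes with $P$. Row $i$ of $P^k$ is the law of $f^ki+U$ modulo $N$, where $U$ is uniform on $\{0,\dots,f^k-1\}$. It equals a constant vector plus $f^{-k}$ times the indicator of a set of at most $f^k$ residues. Hence every row of $P^k\Pi$ has squared norm at most $f^{-k}$.

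Let $r_l\in\{1/2,r\}$ be the multiplier of $P$ in layer $l$. Since $\Pi\mathbf 1=0$,

$$\Pi Y_l=r_lP\,\Pi Y_{l-1}+\Pi\xi_l.$$

Thus $P\Pi Y_l$ is a sum of the independent vectors $P^k\Pi\xi_{l-k+1}$, $1\le k\le l$, with scalar coefficients at most $\rho^{k-1}$. Each coordinate has variance at most $\sum_{k\ge1}\rho^{2(k-1)}f^{-k}\le2/f$. Writing $\bar Y_l$ for the layer average, we obtain

$$(PY_l)_a=\bar Y_l+O_\xi(d^{-1/2})\quad\text{for every }a. \tag{5}$$

**Step 2: the scalar recursion.** Put $x_t=\bar Y_{th}$. The matrix $P$ preserves averages, and $h$ is constant. Therefore

$$\bar Y_{(t-1)h+i}=\tfrac12r^{i-1}(x_{t-1}-bH_t)+O_\xi(N^{-1/2}),\qquad1\le i\le h. \tag{6}$$

In particular,

$$x_t=g(x_{t-1}-bH_t)+O_\xi(N^{-1/2}). \tag{7}$$

By (5), $H_t=\rho x_{t-1}+\varepsilon_t+O_\xi(d^{-1/2})$. Substitute this into (7). Since $g(1-b\rho)=1/g$ and $N\ge d$,

$$x_t=g^{-1}x_{t-1}-gb\,\varepsilon_t+O_\xi(d^{-1/2}).$$

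The factor $1/g$ is bounded away from one. Iterating, and summing the remainders by the triangle inequality, gives

$$x_t=-gb\sum_{k\le t}g^{k-t}\varepsilon_k+O_\xi(d^{-1/2}). \tag{8}$$

The first term in (8) has variance at most $g^2b^2/(1-g^{-2})=(g^2-1)/\rho^2$.

**Step 3: variances.** By (8), $H_t$ is a sum of three independent terms, with variances at most $g^2-1$, $1$ and $C/d$.

Now consider a relay in layer $(t-1)h+i$. By (5)–(7), the contribution of its parents equals $r^{i-h}x_t+O_\xi(d^{-1/2})$. By (8), this has variance at most $(g^2-1)/\rho^2+C/d$. The relay's own error is independent of its parents and adds 1.

Every node therefore has variance at most $g^2+C_1/d$, where $C_1$ does not depend on $g$. Choose

$$g^2=V-(C_1+1)/d.$$

This lies in the permitted interval for large $d_0$, and proves (b).

**Step 4: a nearly vanishing combination.** Multiply (7) by $g^{-t}$ and sum over $t$. The sum telescopes to

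$$b\sum_{t=1}^sg^{1-t}H_t=-g^{-s}x_s+O_\xi(N^{-1/2}).$$

Let $v$ have entry $g^{1-t}$ at $H_t$ and zero elsewhere. Then $\|v\|_1\le C$. By (8), $x_s$ has bounded variance, so $\|v^\top B\|_2\le C(g^{-s}+N^{-1/2})$.

Finally, $s\le2d$ and $g^2\ge V/2$. Using $(1-a)^{-1}\le e^{2a}$ for $0\le a\le1/2$,

$$g^{-s}=V^{-s/2}\Big(1-\frac{C_1+1}{Vd}\Big)^{-s/2}\le e^{2(C_1+1)/V}V^{-s/2}.$$

This proves (c). ∎

### A.3 Proof of Lemma 5.1

We use Bernstein's inequality in the following form. Suppose independent centered variables have total variance at most $\sigma^2$ and magnitudes at most $\beta$. With probability at least $1-p^{-8}$, their sum has magnitude at most $C(\sigma\sqrt{\log p}+\beta\log p)$. We apply this at most $4p^2$ times, so the total failure probability is at most $p^{-3}$.

Assumption 2.2 gives $\nu_q\in[c,C]$ and $\mathbb EU_q^3\le C$. Truncation changes each mean by at most $\omega_m^2\mathbb EU_q^3$. Bernstein's inequality gives $|\widehat\nu_q-\mathbb E\widehat\nu_q|\le C\omega_m$ for all $q,j,m$. Since $\omega_m\le\psi\le c$, expanding the logarithms yields

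$$\widehat\mu_j^{(m)}-\mu_j^{(m)}=G_{jm}+O(\omega_m^2),\qquad
G_{jm}=\frac{2(\widehat\nu_1-\mathbb E\widehat\nu_1)}{\nu_1}-\frac{\widehat\nu_2-\mathbb E\widehat\nu_2}{2\nu_2},$$

with $|G_{jm}|\le C\omega_m$.

Let $D_{jm}$ be the estimation error of the contrast $\mu_j^{(m)}-\mu_j^{(0)}$. Then $|D_{jm}|\le C\Delta\psi\le\Delta/2$. By (2) and (3),

$$E_{jm}=\frac{D_{jm}-B_{jm}D_{mm}}{\gamma_m+D_{mm}}
=\frac{G_{jm}-B_{jm}G_{mm}}{\gamma_m}+O\big(\psi^2+\psi\sqrt{n/n_0}\big).$$

This proves the first bound.

For a column $t$ of $T$, the quantity $\sum_mt_m(G_{jm}-B_{jm}G_{mm})/\gamma_m$ is a sum over cells of independent centered variables. Their total variance is at most $C\|t\|_2^2/(n\Delta^2)$, and each has magnitude at most $C\|t\|_2/(\Delta\sqrt{n\log p})$. Bernstein's inequality bounds the sum by $C\|t\|_2\psi$. The remainders contribute at most $C\|t\|_1(\psi^2+\psi\sqrt{n/n_0})$. ∎

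### A.4 Proofs of the upper bounds

**Theorem 5.2(i).** For every $A'$,

$$\{(I-A')\widehat B-I\}T=-(A'-A)BT+(I-A')ET.$$

The true matrix is feasible in (4). Hence $Q=\widehat A(T)-A$ satisfies

$$\|QBT\|_{\max}\le2(1+\rho)\|ET\|_{\max}. \tag{9}$$

The error is always at most $2\rho$, so we may assume $\psi\le c$. With $T=I$, Lemma 5.1 gives $\|QB\|_{\max}\le C\psi$. Each row of $Q$ has at most $2d$ nonzero entries. Lemma 3.1, applied to $B$ in a topological order, gives $\|Q\|_{\max}\le CV^d\psi$. The identity $Q=QB(I-A)$ gives $\|Q\|_{\max}\le CR\psi$. ∎

**Theorem 5.2(ii).** Halving the samples changes only constants. Put $Q_1=\widehat A_1-A$. By the preceding proof, $\|Q_1\|_{\max}\le CR\psi$ with probability at least $1-p^{-3}$. Also $\|Q_1\|_{L_1}\le2R$. Every column of $Q_1$ therefore has Euclidean norm at most $CR\sqrt\psi$.

Condition on the first half of the data. The matrix $T=I-\widehat A_1$ has $\|T\|_{L_1}\le R$, and its columns have Euclidean norms at most $\sqrt{(1+\rho)R}$. Apply Lemma 5.1 to the second half, using $n_0\ge Rn$ and $R\psi\le c$. By (9), with probability at least $1-p^{-3}$,

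$$\|Q-QBQ_1\|_{\max}=\|QBT\|_{\max}\le C\sqrt R\,\psi.$$

By (3), every row of $QB$ has Euclidean norm at most $2d\sqrt V\|Q\|_{\max}$. Thus

$$\|QBQ_1\|_{\max}\le CdR\sqrt\psi\,\|Q\|_{\max}\le\tfrac12\|Q\|_{\max}.$$

Combining the last two displays proves the claim. ∎

**Theorem 5.3(i).** The sample size condition makes $V^{d/2}\psi/a_{\min}$, and hence $\psi$, as small as needed. Work on the event $\|E\|_{\max}\le\tau$. Then $|\widetilde B_{jk}|\le|B_{jk}|$ for all $j,k$, and $\|\widetilde B-B\|_{\max}\le2\tau$. Step 2 therefore succeeds, and $\widetilde B$ satisfies the matrix hypotheses of Lemma 3.1 in the chosen order.

Fix $j$, and let $a^\top$ be row $j$ of $A$. Since $(e_j-a)^\top B=e_j^\top$,

$$\widetilde B_{j\cdot}-e_j^\top=a^\top\widetilde B+w^\top,\qquad\|w\|_\infty\le\lambda:=2(1+\rho)\tau.$$

Let $\widehat a_l$ be the multiplier subtracted at index $l$, or zero if $l$ is not selected. Put $v=\widehat a-a$. When the algorithm reaches $k$, its residual is

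$$y_k=a_k+w_k-\sum_{l>k}v_l\widetilde B_{lk}. \tag{10}$$

Suppose inductively that the selected indices above $k$ are exactly the parents above $k$. Then at most $d$ indices $l>k$ have $v_l\ne0$. Each was selected, so (10) at $l$ gives $(v^\top\widetilde B)_l=w_l$. Lemma 3.1 now yields

$$|y_k-a_k|\le\kappa V^{d/2}\lambda<a_{\min}/2.$$

Hence $k$ is selected exactly when $a_k\ne0$, which completes the induction. Steps 1 and 2 take $O(p^2)$ operations. In Step 3, each gene needs one scan and at most $d$ row subtractions. ∎

### A.5 Proofs of the lower bounds

A sink is a node with no outgoing edge.

**Lemma A.1 (Testing).** *Let $p\ge C$. Let $A$ be acyclic with $\max_j\|B_{j\cdot}\|_2^2\le(1-\delta)V$, where $0<\delta<1$. Let $\mathcal J$ be a set of at least $p^{1/6}$ sinks. For each $J\in\mathcal J$, let $v^J$ have zero $J$th coordinate, and suppose that $u^J=B^\top v^J$ satisfies*

$$\|u^J\|_2\le\min\big\{\delta/2,\ \sqrt{c_e/12}\,\psi\big\}.$$

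*Then there are models satisfying Assumption 2.2 with coefficient matrices $A$ and $A^J=A+e_J(v^J)^\top$, $J\in\mathcal J$, such that every test of the first against the others errs with probability at least $1/3$ in one of them.*

**Proof.** In all models, take control intercept zero, and let environment $m$ only add $-\Delta e_m$ to the intercept. Put $\sigma^2=c_e/(1-\delta)$ and $F_J=I-e_J(u^J)^\top$. Use error covariance $\sigma^2I$ with $A$, and $\sigma^2F_JF_J^\top$ with $A^J$.

Since $J$ is a sink, $A^J$ is acyclic and $u^J_J=0$. Moreover,

$$I-A^J=F_J(I-A),\qquad F_J^{-1}=I+e_J(u^J)^\top.$$

All models thus have the same latent covariance $\sigma^2BB^\top$, whose diagonal entries are at most $Vc_e$. Also,

$$\lambda_{\min}(\sigma^2F_JF_J^\top)\ge\sigma^2(1-\|u^J\|_2)^2\ge\sigma^2(1-\delta)=c_e.$$

Hence (3) holds in each model, and the latent means have magnitude at most $\Delta\sqrt V\le M$. This verifies Assumption 2.2.

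The conditional law of the counts given $Z$ does not depend on the model, so it suffices to consider tests that observe $Z$. In environment $m\ge1$, the vector $(I-A)Z+\Delta e_m$ has law $\mathcal N(0,\sigma^2I)$ under the null. Under alternative $J$ it has law $\mathcal N(-\Delta u^J_me_J,\sigma^2I)$. The control law is the same in all models.

Different alternatives shift different coordinates, so their likelihood ratios are independent under the null. The chi-square divergence of their uniform mixture from the null is therefore

$$\frac1{|\mathcal J|^2}\sum_{J\in\mathcal J}\Big\{\exp\big(n\Delta^2\|u^J\|_2^2/\sigma^2\big)-1\Big\}\le\frac{p^{1/12}}{|\mathcal J|}\le p^{-1/12}.$$

For $p\ge C$, the total variation distance is at most $1/3$. The null error and the average alternative error then sum to at least $2/3$. ∎

We use one further observation. Attach to a network from Theorem 3.2 a new sink with weights $a$, where $\|a\|_1^2\le(V-1)/(2V)$. Its row of $B$ has squared norm at most $1+V\|a\|_1^2\le(1+V)/2$. For large $d_0$, property (b) is therefore preserved. Adding isolated nodes also preserves it.

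**Theorem 5.2(iii).** Put $\theta=c_1\min\{1,\Lambda\psi\}$, where $c_1$ is a small constant chosen last.

First suppose $\Lambda$ exceeds a sufficiently large constant $\Lambda_0$. Set

$$d'=\lceil\log_V\Lambda\rceil\le d,\qquad s=2d',\qquad N=\lfloor\Lambda^2\rfloor.$$

Then $N\ge d'\ge d_0$. Theorem 3.2, with $d'$ in place of $d$, gives a network on at most $C\Lambda^{5/2}$ nodes with $\|v^\top B\|_2\le C/\Lambda$. Write $v=v'+v''$, where the summands have disjoint supports of size $d'$. Attach one sink with weights $-\theta v'$.

Since $p\ge C\Lambda^3$, we can take $\lceil p^{1/6}\rceil$ disjoint copies and fill the remaining positions with isolated nodes. This defines $A$. Each alternative adds $\theta v$ to the sink's row in one copy, changing that row to $\theta v''$.

All these matrices belong to $\mathcal A(d,R)$. Each attached sink has $d'$ parents and absolute row sum at most $Cc_1$, and the absolute column sums of $I-A$ and $I-A^J$ are at most $2+N/2\le R$. Furthermore,

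$$\|u^J\|_2\le C\theta/\Lambda\le Cc_1\min\{1/\Lambda,\psi\}.$$

Because $d'\le C\Lambda$, Lemma A.1 applies with $\delta=1/(Vd')$ when $c_1$ is small.

If $\Lambda\le\Lambda_0$, take $A=0$, and let alternative $J\ne1$ have the single edge $1\to J$ with weight $\theta$. These matrices belong to $\mathcal A(d,R)$, and $\|u^J\|_2=\theta\le c_1\Lambda_0\min\{1,\psi\}$. Lemma A.1 applies with $\delta=1-1/V$.

In both cases, every alternative is at entrywise distance at least $\theta$ from $A$. The test that rejects when $\|\widehat A-A\|_{\max}\ge\theta/2$ is correct whenever the estimation error is below $\theta/2$. The claim follows. ∎

**Theorem 5.3(ii).** For any prescribed small constant $c_1$, a sufficiently small $c$ in the hypotheses gives

$$a_{\min}\le c_1\min\{1/d,\ V^{d/2}\psi\}.$$

Enlarge $d_0$ so that $V^d\ge d$ for all $d\ge d_0$. For such $d$, apply Theorem 3.2 with $s=d$ and $N=\lceil V^d\rceil$. Since $p\ge CdV^d$, the network occupies at most $p/2$ nodes. Its weights have magnitude at least $1/(2d)\ge a_{\min}$.

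Make each remaining node a sink with parents $H_2,\dots,H_d$, all of weight $a_{\min}$. Alternative $J$ adds $a_{\min}v$ to the row of sink $J$. This creates the edge $H_1\to J$ with weight $a_{\min}$ and increases the other $d-1$ weights.

Every alternative thus has a different graph from the null. All the attached rows have at most $d$ nonzero weights, each at least $a_{\min}$, with sum at most $Cc_1$. Finally,

$$\|u^J\|_2\le Ca_{\min}V^{-d/2}\le Cc_1\min\{1/d,\psi\}.$$

Lemma A.1 applies with $\delta=1/(Vd)$, and exact graph recovery would give a correct test.

For $d<d_0$, we have $a_{\min}\le Cc_1\min\{1,\psi\}$. The empty graph and the single-edge alternatives of weight $a_{\min}$ then suffice, as in the preceding proof. ∎

### A.6 Proof of Proposition 5.4

Split the children into sets $\mathcal K$ and $\mathcal K'$ of size $K$. Put $\theta=\min\{1,K\lambda_s/2\}$. For each gene in $\mathcal K'$, replace its row $2e_1^\top$ by

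$$2(1-\theta)e_1^\top+\frac\theta K\sum_{i\in\mathcal K}e_i^\top.$$

The resulting matrix $A'$ is acyclic, and $\|(A'-A)B\|_{\max}=\theta/K$. It is feasible for PLNi because

$$\|(I-A')\widehat B-I\|_{\max}\le\theta/K+3\|\widehat B-B\|_{\max}\le\lambda_s.$$

Its objective value is $4K-K\theta$. In any minimizer, one of the $2K$ coefficients leaving gene 1 must therefore have magnitude at most $2-\theta/2$. The error in that coefficient is at least $\theta/2$. ∎
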